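# The Price of Resource Monotonicity in Fair Classification with Three Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource monotonicity requires that nobody receive less when there is more to distribute. For fractional allocations and two labels, Gölz, Kahng, and Procaccia showed that this axiom can be added to equalized odds with no loss of efficiency. We ask what it costs once there is a third label. If the values of the agents lie in $[1,R]$, the worst-case loss is a factor of exactly

$$\max_{L\in\{1,2,\dots\}}\ \frac{L\,R^{1/L}}{R^{1/L}+L-1},$$

which grows like $\ln R/\ln\ln R$. Two groups and three labels suffice to approach this factor, and no closed convex fairness criterion that permits uniform allocations does worse. For arbitrary nonnegative values and at most $n$ agents, the worst-case factor is $(1+o(1))\ln n/\ln\ln n$. For arbitrary nonnegative values and equalized odds up to an additive error $\varepsilon\in(0,1)$, it is exactly $1/\varepsilon$.

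## 1 Introduction

Applicants for a loan can accept that there is not enough money for everyone. It is harder to accept that their chances fell because the lender found more money. In fair division, the axiom that rules this out is called *resource monotonicity*.

Gölz, Kahng, and Procaccia [7] studied this axiom together with *equalized odds* [8], which requires that agents with the same true label be served at the same rate in every protected group. They found that the two fit perfectly: one resource-monotone algorithm is as efficient as the best equalized-odds allocation at every budget. Their proof cuts a convex curve into pieces and reorders the pieces so that the result passes through all optimal points. The argument takes place in the plane, with one axis for each of two labels.

Outcomes often have more than two levels. A borrower may default, repay late, or repay on time. What does resource monotonicity cost then? We answer this question in the worst case.

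### 1.1 Our Results

The *price* of resource monotonicity compares the best monotone fair algorithm with the best fair allocation chosen separately for each budget. For $R\ge1$, let

$$\rho(R)=\min_{L\in\{1,2,\dots\}}\left[\frac1L+\Big(1-\frac1L\Big)R^{-1/L}\right].$$

Suppose that the values of all agents lie in $[1,R]$. We show that a monotone algorithm can always secure a $\rho(R)$ fraction of the fair optimum, at all budgets simultaneously (Theorem 2). This holds for every closed convex fairness criterion that permits uniform allocations. We then show that equalized odds with two groups and three labels allows no better guarantee (Theorem 3). Thus a single extra label takes equalized odds from a price of $1$ to the largest price in this entire class. For example, $\rho(4)=3/4$ and $\rho(10^6)=1/4$.

If values are only assumed to be nonnegative, the worst-case price with at most $n$ agents is $(1+o(1))\ln n/\ln\ln n$ (Theorem 4). The lower bound keeps the objective of [7], the number of positive agents served, and merely splits the positive label in two. It holds even when the groups have the same label frequencies and the classifier has monotone likelihood ratios.

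Finally, the worst-case price $1/\rho(R)$ also arises with two labels if values in $[1,R]$ are assigned to individuals instead of labels (Proposition 5). With three or more labels and an additive tolerance $\varepsilon\in(0,1)$, the worst-case price over nonnegative values is exactly $1/\varepsilon$ (Proposition 6).

### 1.2 Related Work

The closest work is [7], whose model we extend. Equalized odds with several labels has been studied as a post-processing problem, for example by Putzel and Lee [9]. Bachmat and Livni Navon [1] bound the cost of fairness under a capacity constraint. They compare fair with unconstrained allocations at one budget, whereas both sides of our comparison are fair.

It is classical that two states are special in the comparison of statistical experiments [4]. With three states, the Blackwell order is no longer a lattice [3]. This suggests that something should fail with three labels, but it does not quantify the loss.

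Our problem is also one of incremental maximization. Bernstein, Disser, and Groß [2] and Disser et al. [5] build nested solutions by adding optimal solutions of increasing size, and we borrow this idea. Their guarantees for set functions use that the union of two solutions is again a solution. This fails for fair allocations, and our analysis is concerned with how much of each solution can be afforded. Parametrizing by the ratio of extreme values is familiar from one-way trading, where the optimal ratio is logarithmic [6].

## 2 Our Model

There are $n$ agents, partitioned into groups, and a finite set of labels. A classifier provides each agent $i$ with a distribution $p_i$ over labels. We assume that every label has positive probability somewhere in every group. Label $y$ has a value $v_y\ge0$, and agent $i$ has value $u_i=\sum_y p_i(y)v_y$.

We describe instances by *buckets*. A bucket of *composition* $(c_0,c_1,c_2)$ consists of $c_0+c_1+c_2$ agents of one group, each with a label distribution proportional to this vector. Thus $c_y$ is the expected number of its agents with label $y$.

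An *allocation* is a vector $x\in[0,1]^n$. Its size is $|x|=\sum_i x_i$, and its *efficiency* is $u\cdot x$. The *signature* of group $g$ is the vector of rates

$$\left(\frac{\sum_{i\in g}p_i(y)\,x_i}{\sum_{i\in g}p_i(y)}\right)_y .$$

An allocation satisfies *equalized odds* if all groups have the same signature. Two labels of values $0$ and $1$ give the model of [7].

More generally, a *fairness criterion* is a closed convex set $F\subseteq[0,1]^n$ that contains $\mathbf 0$ and $\mathbf 1$, and hence all uniform allocations. Examples are equalized odds, its approximate and intersectional versions, and demographic parity. For a budget $k\in[0,n]$, let

$$\mathrm{OPT}(k)=\max\{u\cdot x: x\in F,\ |x|=k\}.$$

On a fixed population, a resource-monotone fair algorithm is a *monotone schedule*. This is a map $k\mapsto x(k)\in F$ with $|x(k)|=k$ such that $x(k)\le x(k')$ coordinatewise whenever $k\le k'$. The *price* of an instance is the infimum of all $\alpha\ge1$ for which some monotone schedule satisfies $\alpha\,u\cdot x(k)\ge\mathrm{OPT}(k)$ for all $k$. The worst-case price of a class of instances is the supremum of their prices.

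## 3 Geometric Interpretation of the Price

Plot efficiency against budget. The curve $\mathrm{OPT}$ is concave, and each of its corners may be attained by a different allocation. Suppose that there are $L$ corners at very different scales, and that efficiency per unit drops by a factor $q$ from one corner to the next. Suppose further that the $L$ allocations all exhaust the same capacity, which a monotone schedule can never reclaim. Then the schedule can afford only a $1/L$ share of one of them, and must spend the rest of that budget at an efficiency that is lower by a factor $q$. With $q^L=R$, this is the expression in the definition of $\rho$.

The following lemma makes this picture precise. Fix integers $L,t\ge2$, a rational $q>1$, and a positive integer $\sigma$ such that all $s_j=\sigma(tq)^{j-1}$, $1\le j\le L$, are integers. A *ladder* is a population with $L$ disjoint *rungs*, where rung $j$ consists of $s_j$ agents of value $q^{1-j}$. All other agents have value at most $q^{-L}$. Serving exactly rung $j$ has efficiency $e_j=\sigma t^{j-1}$.

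**Lemma 1.** *Let $x^1\le\dots\le x^L$ be allocations to a ladder with $|x^j|\le s_j$. Let $w_j$ be the mean allocation in rung $j$ under $x^L$, and let $W=\sum_jw_j$. Then*

$$\min_j\frac{u\cdot x^j}{e_j}\le\frac1q+\frac WL\Big(1-\frac1q+\frac1{t-1}\Big).$$

*Proof.* Only the first $j$ rungs have value above $q^{-j}$, and $x^j\le x^L$. Hence

$$u\cdot x^j\le q^{-j}s_j+\sum_{i\le j}w_is_i\,(q^{1-i}-q^{-j})\le e_j\Big[\frac1q+\Big(1-\frac1q\Big)w_j+\sum_{i<j}t^{i-j}w_i\Big].$$

Divide by $e_j$ and average over $j$, using $\sum_{j>i}t^{i-j}\le1/(t-1)$. ∎

How quickly does $1/\rho(R)$ grow? Define $\Lambda\ge1$ by $\Lambda^\Lambda=R$, so that $\Lambda\sim\ln R/\ln\ln R$. The $L$th term in the definition of $\rho$ is at least $\max\{1/L,R^{-1/L}\}\ge1/\Lambda$. For fixed $\eta\in(0,1)$ and $L=\lfloor(1-\eta)\Lambda\rfloor$, it is at most $1/L+\Lambda^{-1/(1-\eta)}=(1+o(1))/L$. Therefore

$$1/\rho(R)=(1+o(1))\ln R/\ln\ln R. \tag{1}$$

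## 4 Combining Equalized Odds with Resource Monotonicity

### 4.1 Bounded Values

We first show that the picture of Section 3 is the worst that can happen.

**Theorem 2.** *Let $F$ be any fairness criterion, and let $u\in[1,R]^n$. There is a monotone schedule with $u\cdot x(k)\ge\rho(R)\,\mathrm{OPT}(k)$ for all $k$.*

The schedule assigns weights of total one to fair allocations. It hands out the weighted allocations in decreasing order of efficiency per unit and then moves straight to $\mathbf 1$. The difficulty is to show that good enough weights exist. By duality, this reduces to an inequality about overlapping intervals in $[1,R]$, which we prove with a potential function that becomes convex after a projective change of coordinates. Appendix A contains the formal proof.

For the matching lower bound, the shared capacity will be the rate at which a third label is served.

**Theorem 3.** *For all $R>1$ and $\delta>0$, there is an instance with two groups and three labels, with label values in $[1,R]$, in which every monotone equalized-odds schedule has efficiency at most $(\rho(R)+\delta)\,\mathrm{OPT}(k)$ at some integer budget $k$. The two groups have the same expected number of agents of each label.*

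*Proof.* We work with values in $[1/R,1]$, which can be rescaled at the end. Let $L\ge2$ attain the minimum in $\rho(R)$. Choose a rational $q>1$ slightly below $R^{1/L}$ and a rational $\theta$ with $1/R\le\theta<q^{-L}$. Labels $0,1,2$ have values $\theta,1,1$, and we call labels $1$ and $2$ *positive*. An agent has value $q^{1-j}$ if she is positive with probability

$$\pi_j=\frac{q^{1-j}-\theta}{1-\theta}\in(0,1],\qquad j=1,\dots,L+1.$$

Fix an integer $t\ge2$. Choose $\sigma$ so that, for $j\le L$, both $s_j$ and $m_j=\pi_js_j$ are integers and $m_j\ge2$. Let $M=\sum_{j\le L}m_j$, and let $Q$ be a large integer for which $s_{L+1}=Q/\pi_{L+1}$ is an integer.

Group A is a ladder. Rung $j$ has composition $(s_j-m_j,\ m_j-1,\ 1)$, and the remaining agents form a *base* of composition $(s_{L+1}-Q,\ Q,\ 0)$. Group B has four buckets,

$$(0,0,1),\qquad(0,Q,L-1),\qquad(0,M-L,0),\qquad(N_0,0,0),$$

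where $N_0$ is the expected number of agents with label $0$ in Group A. The two groups have the same label totals. Equalized odds therefore says that they serve the same expected number of agents of each label. In particular, they receive equal halves of the budget and contribute equal efficiency.

What can be achieved with budget $2s_j$? In Group A, serve rung $j$. In Group B, match its composition using the three buckets whose labels are certain. This shows that $\mathrm{OPT}(2s_j)\ge2e_j$.

Now take a monotone equalized-odds schedule at budget $2s_L$. Let $W$ be as in Lemma 1, and let $z$ be the mean allocation in the second bucket of Group B. Comparing label $2$ across the groups gives $W\le1+(L-1)z$. Group A receives $s_L$ units. Its rungs hold at least $s_L$ agents and are more likely to be positive than its base, so it serves at most $M$ positive agents. Group B serves at least $Qz$ positive agents. Hence $z\le M/Q$ and $W\le1+LM/Q$.

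Apply Lemma 1 to the allocations of Group A at the budgets $2s_1,\dots,2s_L$. At one of these budgets, the schedule obtains at most a fraction

$$\frac1q+\frac1L\Big(1+\frac{LM}Q\Big)\Big(1-\frac1q+\frac1{t-1}\Big) \tag{2}$$

of the optimum. Taking first $t$ and then $Q$ large brings (2) arbitrarily close to $1/L+(1-1/L)/q$. This tends to $\rho(R)$ as $q$ tends to $R^{1/L}$. ∎

### 4.2 Unrestricted Values

A defaulting borrower may have value zero, in which case the values have no finite ratio $R$. We can instead compare the largest value with the average value $\bar u$.

Say that a group has *monotone likelihood ratios* if its buckets can be ordered so that $c_{y'}c'_y\ge c_yc'_{y'}$ whenever composition $c$ precedes composition $c'$ and $y<y'$. Such a classifier ranks the buckets consistently for every pair of labels. Even this does not lower the worst-case price asymptotically.

**Theorem 4.** *Let $u\ge0$ and $\bar u>0$.*

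*(a) If $\max_iu_i\le R\bar u$, the price of any fairness criterion is at most $\max\{2,\,1/\rho(2R)\}$.*

*(b) The worst-case price of equalized odds with at most $n$ agents is $(1+o(1))\ln n/\ln\ln n$. This remains true for two groups with equal label totals and monotone likelihood ratios, and three labels of values $0,1,1$.*

The proof is in Appendix B.

### 4.3 Two Labels with Individual Values

The result of [7] also depends on efficiency being determined by the label. Suppose instead that the label records whether an agent is qualified, while $u_i$ is a separate number, such as her benefit from the resource.

**Proposition 5.** *With two labels, two groups, and individual values $u_i\in[1,R]$, where $R>1$, the worst-case price of equalized odds is $1/\rho(R)$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, rescale values and choose $L$ and $q$ as in Theorem 3, and let $\sigma\ge2$. Group A has rungs of composition $(1,s_j-1)$ and value $q^{1-j}$, and a base $(0,Q)$ with $Q\ge Ls_L$. Group B has the buckets $(1,0)$ and $(L-1,1)$. All agents outside the rungs have value $q^{-L}$.

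Serving rung $j$ gives Group A a signature $(1/L,z)$ with $z\le s_L/Q$. Group B matches it by giving $1-(L-1)z$ to its first bucket and $z$ to each agent of its second. This allocation has size $s_j+1+z\le s_j+2$. Scaling it down shows that $\mathrm{OPT}(s_j)\ge e_j\,\sigma/(\sigma+2)$.

In any equalized-odds allocation of size $s_L$, the rate of label $1$ is at most $s_L/Q$. This rate equals the mean allocation in the second bucket of Group B. Comparing label $0$ then gives $W\le1+Ls_L/Q$. Apply Lemma 1 to the whole population at the budgets $s_1,\dots,s_L$. Taking $t$, $\sigma$, and $Q$ large, in this order, gives the same limit as in Theorem 3. ∎

### 4.4 Approximate Equalized Odds

An allocation satisfies *$\varepsilon$-equalized odds* if any two signatures differ by at most $\varepsilon$ in each coordinate. Here both the schedule and $\mathrm{OPT}$ may use this tolerance.

**Proposition 6.** *For $0<\varepsilon<1$ and nonnegative values, the worst-case price of $\varepsilon$-equalized odds is $1/\varepsilon$. Two groups and three labels suffice for the lower bound.*

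*Proof.* Let $G(k)$ allocate $k$ units greedily in a fixed order of decreasing value. Set $x(k)=\varepsilon\,G(k/\varepsilon)$ for $k\le\varepsilon n$, and allocate uniformly afterwards. This schedule is monotone. It is fair because all rates lie in $[0,\varepsilon]$ in the first phase and are equal in the second. Its efficiency is at least $\varepsilon\,u\cdot G(k)\ge\varepsilon\,\mathrm{OPT}(k)$.

For the lower bound, take Group A from Theorem 3 with $L=\lceil1/\varepsilon\rceil$, $\theta=0$, $\sigma=2$, and integers $q,t\ge2$. Let Group B be a single bucket of $Q$ agents, with a label distribution of full support and value at most $q^{-L}$.

For large $Q$, serving only rung $j$ keeps all rates at most $\varepsilon$, so $\mathrm{OPT}(s_j)\ge e_j$. At budget $s_L$, all rates of Group B are at most $s_L/Q$. Comparing label $2$ gives $W/L\le\varepsilon+s_L/Q$. Apply Lemma 1 to the whole population at the budgets $s_1,\dots,s_L$. Its bound approaches $\varepsilon$ when $q$, $t$, and then $Q$ are taken large. ∎

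## 5 Discussion

A monotone schedule can be read as a randomized score: give agent $i$ a score with distribution function $k\mapsto x_i(k)$, and serve her when the score is at most $k$. Equalized odds at every budget says that the score is independent of the group given the label. Our results therefore measure the loss from committing to one fair score instead of fitting a fair classifier anew for each budget.

The instances with a large price have very rare labels, and this is necessary. If every label has overall frequency at least $\gamma$, then $\max_iu_i\le\bar u/\gamma$, so Theorem 4(a) bounds the price in terms of $\gamma$ alone. We do not know how large the price is on real data. We also leave open the exact worst-case price under the hypothesis of Theorem 4(a), which by Theorem 3 is at least $1/\rho(R)$.

# Appendix

## A Formal Proof of Theorem 2

The case $R=1$ is trivial. Fix $R>1$ and $0<r\le\rho(R)$, so that $r<1$. To reuse the construction in Appendix B, we assume for now only that $u\in[0,R]^n$. We write $(a)_+=\max\{a,0\}$.

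Suppose first that $F$ is a polytope, with nonzero vertices $x^1,\dots,x^N$. Let $k_j=|x^j|$ and $d_j=u\cdot x^j/k_j\le R$, numbered so that $d_1\ge\dots\ge d_N$. By Lemma 7 below, there are weights $w_j\ge0$ with sum $1$ such that

$$H(\lambda):=\sum_jw_jk_j(d_j-\lambda)_+\ \ge\ k_i(rd_i-\lambda)\qquad\text{for all }i\text{ and all }\lambda\ge1. \tag{3}$$

The right-hand side is $r\,u\cdot x^i-\lambda|x^i|$, which is linear in $x^i$. Since also $H\ge0$, we get $H(\lambda)\ge r\,u\cdot x-\lambda|x|$ for every $x\in F$. Therefore

$$\lambda k+H(\lambda)\ge r\,\mathrm{OPT}(k)\qquad\text{for all }k\text{ and all }\lambda\ge1. \tag{4}$$

The schedule has two phases. In the first, start at $\mathbf 0$ and continuously add $w_1x^1$, then $w_2x^2$, and so on, for all $j$ with $d_j>1$. Call the resulting allocation $y$. In the second phase, move along the line segment from $y$ to $\mathbf 1$. Every point of this path is a convex combination of points of $F$, and no coordinate ever decreases. Parametrizing the path by size gives a monotone schedule.

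While $w_jx^j$ is being added,

$$u\cdot x(k)-d_jk=\sum_{i<j}w_ik_i(d_i-d_j)=H(d_j).$$

By (4) with $\lambda=d_j$, the schedule achieves $r\,\mathrm{OPT}(k)$ throughout the first phase. For the second phase, suppose that

$$u\cdot(\mathbf 1-y)\ge|\mathbf 1-y|. \tag{5}$$

Then $u\cdot x(k)-k\ge u\cdot y-|y|=H(1)$, and (4) with $\lambda=1$ gives the same guarantee. Condition (5) holds when all $u_i\ge1$, which proves the theorem for polytopes.

For general $F$, take increasing polytopes in $F$ that contain $\mathbf 0$ and $\mathbf 1$ and whose union is dense in $F$. Monotone schedules are $1$-Lipschitz in the $\ell_1$ norm. By the Arzelà–Ascoli theorem, a subsequence of the schedules for these polytopes converges uniformly to a monotone schedule $x(\cdot)$ in $F$. It satisfies $u\cdot x(|x'|)\ge r\,u\cdot x'$ for all $x'$ in the union, and by continuity for all $x'\in F$. ∎

**Lemma 7.** *For any $k_1,\dots,k_N>0$ and $d_1,\dots,d_N\le R$, there are nonnegative weights with sum $1$ that satisfy (3).*

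*Proof.* Both sides of (3) are linear in $\lambda$ between consecutive points of the set $\{1\}\cup\{d_j:d_j\ge1\}$. Beyond the largest point, the right-hand side is negative. It therefore suffices to satisfy (3) for the finitely many pairs $(i,\lambda)$ with $\lambda$ in this set and $\lambda<rd_i$. If there is no such pair, any weights will do.

Suppose that no weights satisfy these constraints. By the minimax theorem, some nonnegative combination of the constraints is violated by every unit vector $w$. Let $(i_h,a_h)$ be the pairs that have a positive multiplier $\mu_h$ in this combination. Set

$$b_h=d_{i_h},\qquad c(z)=\sum_h\mu_h(z-a_h)_+,\qquad C=\sum_h\mu_hk_{i_h}(rb_h-a_h)>0.$$

The violation says that $k_j\,c(d_j)<C$ for every $j$. In particular, $k_{i_h}<C/c(b_h)$ for every $h$. Substituting this into the definition of $C$ yields

$$1<\sum_h\frac{\mu_h(rb_h-a_h)}{c(b_h)},$$

which contradicts Lemma 8. ∎

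**Lemma 8.** *Consider finitely many triples with $\mu_h>0$ and $1\le a_h<b_h\le R$, and let $c(z)=\sum_h\mu_h(z-a_h)_+$. Then*

$$\sum_h\frac{\mu_h(rb_h-a_h)}{c(b_h)}\le1.$$

*Proof.* For $y>1$, define

$$\psi(y)=\frac{ry-1}{y-1}=r-\frac{1-r}{y-1},\qquad V(y)=\max\Big\{0,\ \sup_{L\in\{1,2,\dots\}}L\,\psi(y^{1/L})\Big\}.$$

For each $y$, only finitely many $L$ give a positive term, so $V$ is finite and the maximum is attained. Let $U(\xi)=V(1+1/\xi)$ for $\xi>0$. By Lemma 9(c), $U$ is convex and nonincreasing. Hence its negated right derivative $g$ is nonnegative and nonincreasing, and $U(\alpha)-U(\beta)=\int_\alpha^\beta g$.

By continuity, we may assume that all $b_h<R$. Change coordinates by $\xi(z)=z/(R-z)$. This map is increasing on $(0,R)$ and satisfies

$$U(\xi(z))=V(R/z),\qquad z-a=\frac{(R-z)(R-a)}R\,\big(\xi(z)-\xi(a)\big).$$

Put $\alpha_h=\xi(a_h)$, $\beta_h=\xi(b_h)$, and $\nu_h=\mu_h(R-a_h)$, and define the nondecreasing function

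$$S(\xi)=\sum_{h:\ \alpha_h\le\xi}\nu_h.$$

The $h$th term of our sum is the product of $\psi(b_h/a_h)$ and the positive number $\mu_h(b_h-a_h)/c(b_h)$. We bound the two factors separately. By Lemma 9(b),

$$\psi(b_h/a_h)\le V(R/a_h)-V(R/b_h)=\int_{\alpha_h}^{\beta_h}g.$$

In the second factor, the change of coordinates produces the same multiple $(R-b_h)/R$ in the numerator and the denominator. Thus

$$\frac{\mu_h(b_h-a_h)}{c(b_h)}=\frac{\nu_h(\beta_h-\alpha_h)}{\sum_{h'}\nu_{h'}(\beta_h-\alpha_{h'})_+}=\frac{\nu_h(\beta_h-\alpha_h)}{\int_0^{\beta_h}S}\le\frac{\nu_h(\beta_h-\alpha_h)}{\int_{\alpha_h}^{\beta_h}S}.$$

On $[\alpha_h,\beta_h]$, the function $S$ is positive and nondecreasing, while $g/S$ is nonincreasing. Chebyshev's integral inequality for oppositely ordered functions gives

$$(\beta_h-\alpha_h)\int_{\alpha_h}^{\beta_h}g\ \le\ \int_{\alpha_h}^{\beta_h}\frac gS\ \cdot\int_{\alpha_h}^{\beta_h}S.$$

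Together, these bounds show that the $h$th term is at most $\int_{\alpha_h}^{\beta_h}g\,\nu_h/S$. At any point $\xi$, the weights $\nu_h$ of the intervals containing $\xi$ add up to at most $S(\xi)$. The whole sum is therefore at most

$$\int_{\min_h\alpha_h}^{\max_h\beta_h}g\ \le\ U\big(\min_h\alpha_h\big)=V\big(R/\min_ha_h\big)\le1,$$

where the last step is Lemma 9(a). ∎

**Lemma 9.** *The functions $\psi$, $V$, and $U$ have the following properties.*

*(a) $V$ is nondecreasing, and $V(R)\le1$.*

*(b) $V(yy')\ge V(y)+\psi(y')$ for all $y,y'>1$.*

*(c) $U$ is convex and nonincreasing.*

*Proof.* (a) The function $\psi$ is increasing, so $V$ is nondecreasing. The inequality $L\psi(R^{1/L})\le1$ rearranges to $r\le1/L+(1-1/L)R^{-1/L}$, which holds because $r\le\rho(R)$.

(b) If $V(y)=0$, then $V(yy')\ge\psi(yy')\ge\psi(y')$. Otherwise, $V(y)=L\psi(y^{1/L})$ for some $L$. The function $\tau\mapsto\psi(e^\tau)=r-(1-r)\sum_{m\ge1}e^{-m\tau}$ is concave for $\tau>0$. By Jensen's inequality,

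$$L\,\psi(y^{1/L})+\psi(y')\le(L+1)\,\psi\big((yy')^{1/(L+1)}\big)\le V(yy').$$

(c) Monotonicity follows from (a). The function $U$ is the supremum of $0$ and the functions $Lr-L(1-r)\varphi_L(\xi)$, where

$$\varphi_L(\xi)=\frac1{(1+1/\xi)^{1/L}-1}.$$

It suffices to show that each $\varphi_L$ is concave. Put $\tau=\ln(1+1/\xi)/(2L)$, so that $\xi=1/(e^{2L\tau}-1)$ and $\varphi_L=1/(e^{2\tau}-1)$. Then

$$\frac{d\varphi_L}{d\xi}=\frac1L\Big(\frac{\sinh L\tau}{\sinh\tau}\Big)^2=\frac1L\Big(\sum_{i=0}^{L-1}\cosh\big((L-1-2i)\tau\big)\Big)^2.$$

This is nondecreasing in $\tau>0$, and $\tau$ decreases with $\xi$. Hence $\varphi_L$ is concave. ∎

## B Formal Proof of Theorem 4

### B.1 Upper Bounds

Scale the values so that $\bar u=2$. Then $u\in[0,2R]^n$ and $u\cdot\mathbf 1=2n$. Run the construction of Appendix A with $2R$ in place of $R$ and with $r=\min\{1/2,\rho(2R)\}$. As before, it suffices to treat polytopes, and the guarantee holds throughout the first phase.

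If the first phase ends with $u\cdot y\ge n$, then every later allocation has efficiency at least $n\ge\mathrm{OPT}(k)/2$. Otherwise, $u\cdot(\mathbf 1-y)>n\ge|\mathbf 1-y|$, so (5) holds and the guarantee extends to the second phase. This proves (a).

Nonnegative values always satisfy $\max_iu_i\le n\bar u$. The upper bound in (b) therefore follows from (a) and (1). ∎

### B.2 Lower Bound with Monotone Likelihood Ratios

The derivation of (2) does not use $\theta>0$. For $L\ge3$, take the instance of Theorem 3 with

$$\theta=0,\qquad t=\lceil\ln L\rceil,\qquad q=Lt,\qquad\sigma=2,\qquad Q=2Lt^{L+1}.$$

Then $m_j=2t^{j-1}$, $M\le2t^L$, and $s_{L+1}=Qq^L$, and all bucket sizes are integers. Since $LM/Q\le1/t$, the fraction (2) is at most

$$\frac1{Lt}+\frac1L\Big(1+\frac1t\Big)\Big(1+\frac1{t-1}\Big)=\frac{1+o(1)}L.$$

The number of agents is at most $8Lt\,(Lt^2)^L=\exp\big((1+o(1))L\ln L\big)$. For fixed $\eta\in(0,1)$ and $L=\lfloor(1-\eta)\ln n/\ln\ln n\rfloor$, this is at most $n$ once $n$ is large. The price is at least $(1-o(1))L$, and letting $\eta$ tend to $0$ gives the claimed bound.

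It remains to check the likelihood ratios. In Group B, order the buckets as they are listed in Theorem 3. No label occurring in an earlier bucket is smaller than a label occurring in a later one, so the condition holds.

In Group A, order the rungs by index and put the base last. The ratio of label $2$ to label $1$ is $1/(m_j-1)$ in rung $j$ and $0$ in the base, so it decreases. The ratio of label $1$ to label $0$ is infinite in rung $1$, equals $(1-1/m_j)/(q^{j-1}-1)$ in rung $j\ge2$, and equals $1/(q^L-1)$ in the base. The numerators lie in $[1/2,1]$ and the denominators at least double at each step, so this ratio never increases. The ratio of label $2$ to label $0$ is the product of the two, so it never increases either. ∎
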